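# Inducing Text Classification Rules from Fitness Values Alone: The Role of the F-measure and of Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A genetic rule learner consults its data through one number per candidate, the fitness. With accuracy as the fitness, even noise-free disjunctions cannot be learned efficiently under all distributions. This paper studies the interface of Olex-GA, in which rules over $n$ terms have positive and negative terms and are scored by the F-measure. For categories of frequency bounded below by a constant, and for fixed $\varepsilon$, we prove two upper bounds. If some rule has $F\ge 1-cn^{-3/4}$, for a small constant $c$, then a rule with $F\ge1-\varepsilon$ can be found in polynomial time from fitness values alone. On an arbitrary corpus, a rule within $\varepsilon$ of the optimum can be found from $2^{O(n^{1/3}\log n)}$ high-precision fitness values, with unrestricted computation. Both results fail if accuracy replaces the F-measure, if negative terms are forbidden, or if fitness values below $1/2$ are withheld. In each case, beating the trivial classifier takes $2^{\Omega(\sqrt{\eta n})}$ evaluations on certain exponentially large corpora, although a rule *without* negation attains $F\ge1-\eta$ on them.

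## 1 Introduction

Rules are attractive text classifiers because people can read them. They are usually induced by heuristic search. A genetic algorithm (GA) is the purest example: it proposes classifiers, receives a fitness value for each, and proposes new ones.

Pietramala, Policicchio, Rullo and Sidhu [14] designed such an algorithm, Olex-GA. Its individuals, which we call *Olex rules*, accept a document when it contains some positive term and no negative term. Its fitness is the F-measure, and the task of maximizing it is called MAX-F. In their experiments Olex-GA was competitive with standard learners and better than the greedy method of [15].

Their work leaves open whether these fitness values carry enough information to find a good rule, however the terms interact. Existing theory suggests that they do not. In Valiant's model of evolution [17], where the fitness is accuracy, Feldman [7] showed that even noise-free conjunctions, and so by symmetry disjunctions, cannot be evolved under all distributions.

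We show that the choices made in [14] escape this barrier, and we identify which features are responsible. Let $n$ be the size of the vocabulary, and let the category contain at least a fraction $\rho$ of the documents.

- If some Olex rule has $F\ge 1-10^{-4}\varepsilon^2\rho\, n^{-3/4}$, a rule with $F\ge1-\varepsilon$ can be found from F-values of Olex rules in time polynomial in $n$, $1/\varepsilon$ and $1/\rho$ (Theorem 2).
- For fixed $\varepsilon$ and $\rho$, MAX-F can be solved within $\varepsilon$ on every corpus from $2^{O(n^{1/3}\log n)}$ such values, each given to $O(n^{1/3}\log n)$ bits. Here only evaluations are counted (Theorem 3).
- Neither result survives if the search uses accuracy, or evaluates only classifiers without negation, or ignores the fitness of unfit individuals (Theorem 1). The hard corpora are exponentially large.

Negative terms were introduced in [14] to control precision. Our results give them a second role, as measuring instruments. Negation lets a search cut a set of documents into two parts and score both. Since the F-measure is not additive, the scores reveal true and false positives separately. This can be indispensable even when the target rule contains no negative term.

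Section 2 states the problem, and Section 3 proves the lower bounds. Section 4 recovers counts from fitness values, and Sections 5 and 6 give the two algorithms. Section 7 compares the bounds, Section 8 discusses earlier work, and Section 9 concludes.

## 2 Basic Definitions and Problem Statement

We are given:

1. a *vocabulary* $V$ of $n\ge2$ terms, whose subsets $x\subseteq V$ are the *documents*;
2. a *corpus*, that is, a probability distribution on pairs $(x,y)$, where $y\in\{0,1\}$ says whether $x$ belongs to the category (a training set is the case of a uniform distribution on a multiset);
3. a number $\rho>0$ such that $P=\Pr[y=1]\ge\rho$. We write $M=1/\rho$.

A *classifier* is a set of documents. For $S,T\subseteq V$, the Olex rule with positive terms $S\setminus T$ and negative terms $T$ is
$$[S|T]=\{x: x\cap S\ne\emptyset,\ x\cap T=\emptyset\}.$$
Every term may be used in either role, and $[t|T]$ abbreviates $[\{t\}|T]$. We often use the fact that $[S\cup T|\emptyset]$ is the disjoint union of $[T|\emptyset]$ and $[S|T]$.

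The normalized true and false positives of a classifier $R$ are
$$a(R)=\frac{\Pr[x\in R,\,y=1]}{P},\qquad b(R)=\frac{\Pr[x\in R,\,y=0]}{P}.$$
Both are measures, with $a\le1$ and $1+b\le M$. We use the balanced F-measure, as in the experiments of [14], together with the Jaccard index $J$:
$$F=\frac{2a}{1+a+b},\qquad J=\frac{a}{1+b}=\frac{F}{2-F}.$$
On $[0,1]$, each of $F$ and $J$ is an increasing 2-Lipschitz function of the other. Moreover, $F\ge J\ge a-b$.

An *evaluation with tolerance $\tau$* of $R$ returns any number in $[0,1]$ within $\tau$ of $F(R)$.

**PROBLEM FITNESS-ONLY MAX-F.** Given $V$, $\rho$ and $\varepsilon\in(0,1)$, and with access to the corpus only through evaluations of Olex rules, find an Olex rule whose F-measure is within $\varepsilon$ of the maximum.

## 3 Three Restrictions That Defeat the Search

Call a classifier *monotone* if adding terms to an accepted document keeps it accepted. Every classifier built without negation is monotone. We consider three restricted oracles:

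- **(A)** returns the accuracy instead of $F$;
- **(B)** returns $F$, but only for monotone classifiers;
- **(C)** returns $\max(F,1/2)$.

Oracle (C) models elitist search. It suffices for any algorithm that holds individuals of fitness above $1/2$ and simply discards candidates worse than all of them, whatever its mutation and crossover operators.

**Theorem 1.** *Let $4\mid n$, $0<\eta<1$ and $Q=2^{\sqrt{\eta n}/14}\ge10$. Let a randomized algorithm make at most $Q-1$ calls to one of (A), (B), (C). Suppose that either*

*(i) it evaluates and outputs only Olex rules, and the answers are exact; or*

*(ii) it evaluates any classifiers that the oracle permits, outputs any classifier, and the answers have tolerance $1/Q$.*

*Then there are a corpus with $P=1/2$ and valid answers such that some rule $[S|\emptyset]$ has $F\ge1-\eta$, while the output has $F\le 2/3+1/Q$ with probability at least $1-4/Q$.*

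When $P=1/2$, accepting every document already gives $F=2/3$.

*Proof.* Put $m=n/4$ and $d=\lceil\sqrt{\eta m/3}\,\rceil$, so that $2^{d}\ge Q^4$.

*Matching moments.* We use the following bound of Ehlich–Zeller and Rivlin–Cheney, as stated in [11]. If a real polynomial takes values in an interval of length $B$ at $0,\dots,m$, and its derivative has absolute value at least $\eta$ somewhere in $[0,m]$, then its degree is at least $\sqrt{\eta m/(\eta+B)}$.

Suppose that a polynomial approximates $\mathrm{OR}:\{0,1\}^m\to\{0,1\}$ within $(1-\eta)/2$. Its symmetrization takes values in $[-1/2,3/2]$ at $0,\dots,m$ and rises by at least $\eta$ between 0 and 1. Its degree is therefore at least $d$.

By linear programming duality, some $\psi$ with $\|\psi\|_1=1$ is orthogonal to all polynomials of degree below $d$ and has $\langle\psi,\mathrm{OR}\rangle>(1-\eta)/2$. Doubling its positive and negative parts gives distributions $\pi_1,\pi_0$ on $\{0,1\}^m$. They agree on all polynomials of degree below $d$, and
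$$\pi_1(s=0)+\pi_0(s\neq0)\le\eta. \tag{1}$$

*Hiding a rule.* We define a random secret $z$, a set $S_z$ of $m$ terms, and two distributions $D_0,D_1$ on documents. Under $D_y$, the indicator vector of $x\cap S_z$ will have law $\pi_y$. Write $\Delta(R)=D_1(R)-D_0(R)$. Call $R$ *quiet* if $\Delta(R)=0$ in case (i), or if $|\Delta(R)|\le1/Q$ in case (ii). We arrange that every fixed $R$ allowed in the relevant case satisfies
$$\Pr_z[R\text{ is not quiet}]\le4/Q^2. \tag{2}$$

In case (i), split $V$ into $m$ blocks of four, and let $S_z$ contain a random term of each block. A document from $D_y$ consists of all of $V\setminus S_z$ and a subset of $S_z$ drawn from $\pi_y$. The probability of missing a set $W$ is the same under $D_0$ and $D_1$ unless $W\subseteq S_z$ and $|W|\ge d$. For fixed $W$, this exception has probability at most $4^{-d}$. The indicator of $[S|T]$ is the indicator of missing $T$ minus that of missing $S\cup T$. This proves (2).

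In case (ii) we use Sherstov's pattern matrices [16]. The terms are the triples $(i,j,v)\in[m]\times\{1,2\}\times\{0,1\}$. A string $w\in\{0,1\}^{m\times2}$ stands for the document $\{(i,j,w_{ij})\}$. Choose $z=(\sigma,r)$ uniformly from $\{1,2\}^m\times\{0,1\}^m$, and let $S_z=\{(i,\sigma_i,1\oplus r_i)\}$. To sample $D_y$, draw $s\sim\pi_y$, set $w_{i\sigma_i}=s_i\oplus r_i$, and choose the other bits uniformly.

Let $h(w)$ be the indicator of $R$. Write $\sigma(I)=\{(i,\sigma_i):i\in I\}$ and $\chi_I(s)=(-1)^{\sum_{i\in I}s_i}$. Fourier expansion gives
$$\Delta(R)=\sum_{|I|\ge d}\hat h(\sigma(I))\,\chi_I(r)\,(\mathbb E_{\pi_1}\chi_I-\mathbb E_{\pi_0}\chi_I).$$
Averaging the square over $r$ removes the cross terms. A fixed set of $k$ coordinates has the form $\sigma(I)$ with probability at most $2^{-k}$. Parseval's identity then gives $\mathbb E_z\Delta(R)^2\le4\cdot2^{-d}$, and Markov's inequality gives (2).

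*The corpus for (A).* Draw $y$ uniformly and $x\sim D_y$. The accuracy of $R$ is $(1+\Delta(R))/2$, so $1/2$ is a valid answer for a quiet $R$. Also
$$J(R)=\frac{D_1(R)}{1+D_0(R)}\le\frac12+|\Delta(R)|.$$
As $F$ has slope below 1 for $J\ge1/2$, we get $F(R)\le2/3+|\Delta(R)|$.

*The corpus for (B) and (C).* Draw $y$ uniformly. If $y=0$, draw $x\sim D_0$. If $y=1$, take the full document $x=V$ with probability $1/2$, and otherwise draw $x\sim D_1$. Then
$$J(R)=\frac{\mathbf 1[V\in R]+D_0(R)+\Delta(R)}{2(1+D_0(R))}.$$
If $V\in R$, this gives $|F(R)-2/3|\le|\Delta(R)|$. If $V\notin R$, it gives $F(R)\le2/5+|\Delta(R)|$. Hence $2/3$ is a valid answer for every quiet $R$ that accepts $V$. For a quiet $R$ that rejects $V$, oracle (C) may answer $1/2$. A monotone $R$ that rejects $V$ is empty, so oracle (B) may answer 0.

*Conclusion.* In both corpora, (1) gives $F[S_z|\emptyset]\ge a-b\ge1-\eta$. Let the oracle give the default answers above whenever they are valid, and the true values otherwise.

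The default answers do not depend on $z$. Fix the coins of the algorithm and feed it these answers. It produces at most $Q$ classifiers, counting its output. By (2), all of them are quiet with probability at least $1-4/Q$. In that event the real run is the same, and its output has $F\le2/3+1/Q$. Averaging over the coins yields a suitable $z$. ∎

## 4 Recovering Counts from Fitness Values

A single evaluation gives one equation in the two unknowns $a$ and $b$. We now obtain a second equation, in two different ways.

### 4.1 Complementary Rules

Let $U=[V|\emptyset]$ and $\theta=a(U)/(2+b(U))$. A *calibration* is a pair of numbers within $\tau$ of $\theta$ and $b(U)$. A grid of $O(M/\tau^2)$ pairs always contains one. Throughout this section, $\theta_0\in(0,1)$ is known and $\tau\le\theta_0/(100M)$.

**Lemma 1.** *Suppose that $\theta\ge\theta_0$ and that a calibration is given. Using five evaluations, one can either declare $[S|T]$ heavy or compute $a[S|T]$ and $b[S|T]$ within $O(M\tau/\theta_0)$. A rule with $a\le\theta_0/4$ is never declared heavy.*

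*Proof.* Let $\mu=a-\theta b$. This signed measure satisfies $\mu(U)=2\theta$ and, for every $R$,
$$\mu(R)-\theta=(J(R)-\theta)(1+b(R)). \tag{3}$$

For $W\subseteq V$, the rules $R=[W|\emptyset]$ and $R'=[V|W]$ partition $U$. Put $\xi=J(R)-\theta$ and $\xi'=\theta-J(R')$. Since $\mu(R)-\theta=\theta-\mu(R')$, equation (3) gives
$$\mu(R)-\theta=\xi\,(1+b(R))=\xi'\,(1+b(R')).$$
Thus $\xi$ and $\xi'$ have the same sign. Using $b(R)+b(R')=b(U)$, we obtain
$$\mu[W|\emptyset]=\theta+(2+b(U))\,G(\xi,\xi'), \tag{4}$$
where $G(s,t)=st/(s+t)$ if $st>0$, and $G(s,t)=0$ otherwise.

The function $G$ is 1-Lipschitz in each argument, and $|G(s,t)|\le|s|$. So two evaluations determine $\mu[W|\emptyset]$ within $O(M\tau)$. Four evaluations determine $\mu[S|T]=\mu[S\cup T|\emptyset]-\mu[T|\emptyset]$.

Now evaluate $[S|T]$ itself, and declare it heavy if the estimate of $J$ exceeds $\theta_0/3$. Since $J\le a$, this cannot happen when $a\le\theta_0/4$. If the rule is not declared heavy, then $\theta-J$ and its estimate are both at least $\theta_0/2$. By (3),
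$$b=\frac{J-\mu}{\theta-J},\qquad a=J(1+b).$$
Substituting the estimates, and using $b\le M$, gives the stated error. ∎

### 4.2 An Anchor Term

Heavy rules can be measured against a single term of high precision.

**Lemma 2.** *Let $K=[u|N]$ satisfy $a(K)\ge\theta_0/4$ and $b(K)\le\theta_0/8$, and let both values be known within $\tau$. For all $S$ and all $T\supseteq N\cup\{u\}$, four evaluations determine $a[S|T]$ and $b[S|T]$ within $O(M^2\tau/\theta_0)$.*

*Proof.* For $W\subseteq V$, the rule $R=[W|N\cup\{u\}]$ is disjoint from $K$, and $R\cup K=[W\cup\{u\}|N]$ is again an Olex rule. Additivity of $a$ and $b$ gives
$$\big(J(R\cup K)-J(R)\big)(1+b(R))=a(K)-J(R\cup K)\,b(K).$$
The right side is at least $\theta_0/8$, so the first factor on the left is at least $\theta_0/(8M)$. Dividing yields $b(R)$, and then $a(R)$, with the stated error. Subtracting the results for $W=T$ from those for $W=S\cup T$ gives the values of $[S|T]$. ∎

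## 5 Learning Process

### 5.1 A Covering Procedure

Negative and positive terms are chosen by the same procedure. One of the measures $a,b$ serves as a cost $c$, and the other as a gain $g$.

**Lemma 3.** *Let $0<\kappa,\delta\le1$ and $T_0\subseteq V$, and let an unknown set $S^*$ satisfy $c[S^*|T_0]\le\kappa$. Suppose that, for every term $t$ and every $T\supseteq T_0$, a measuring procedure either declares $[t|T]$ heavy or returns its cost and gain within $\kappa^2$. Suppose also that it never declares $[t|T]$ heavy when $t\in S^*$. Then $O(n^2)$ measurements produce a set $S$ such that, with probability at least $1/2$,*
$$c[S|T_0]\le13\delta,\qquad g[S^*|T_0\cup S]\le 8Mn\kappa^2/\delta^2.$$

*Proof.* The procedure, called COVER, has three steps. Hats denote measured values.

*Screening.* Let $L$ consist of the terms $t$ for which $[t|T_0]$ is measured and has $\hat c\le2\kappa$. Then $S^*\subseteq L$, and $c[t|T_0]\le3\kappa$ for every $t\in L$.

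*Random seeding.* Let $Z$ contain each term of $L$ independently with probability $p=\min(1,\delta/(n\kappa))$. Then $\mathbb E\,c[Z|T_0]\le3\delta$.

Consider $\Sigma=\sum_{t\in S^*}c[t|T_0\cup Z]$. A document that misses $T_0$ and has $j\ge1$ terms of $S^*$ is counted $j$ times in $\Sigma$ if it misses $Z$, and not at all otherwise. Its expected multiplicity is therefore at most
$$j(1-p)^j\le(1-p)/p\le n\kappa/\delta.$$
These documents have total cost at most $\kappa$, so $\mathbb E\,\Sigma\le n\kappa^2/\delta$. By Markov's inequality, with probability at least $1/2$,
$$c[Z|T_0]\le12\delta\quad\text{and}\quad\Sigma\le4n\kappa^2/\delta.$$

*Greedy completion.* Put $\lambda=M/\delta\ge1$ and $S=Z$. While there is a term $t\notin S$ such that $[t|T_0\cup S]$ is measured and has $\hat g>\lambda\hat c+2\lambda\kappa^2$, add it to $S$.

The regions added are disjoint, and each has $g\ge\lambda c$. Their total cost is thus at most $M/\lambda=\delta$, which proves the first bound. On termination, every $t\in S^*$ satisfies
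$$g[t|T_0\cup S]\le\lambda\, c[t|T_0\cup S]+4\lambda\kappa^2.$$
Summing over $S^*$ gives $g[S^*|T_0\cup S]\le\lambda\Sigma+4\lambda n\kappa^2\le8Mn\kappa^2/\delta^2$. ∎

### 5.2 The Algorithm

The algorithm is shown in Figure 1. Its parameters are
$$\delta=\frac{\varepsilon}{30},\qquad\theta_0=\frac1{4M},\qquad\kappa_1=\frac{\delta^2}{4Mn^{3/4}},\qquad\kappa_2=\frac{\delta^2}{Mn^{1/2}}.$$
The tolerance $\tau\le\delta/2$ is an inverse polynomial, small enough that Lemmas 1 and 2 apply with error at most $\kappa_1^2$. A branch in which a wrong guess causes a division by zero is abandoned.

> **Repeat** five times, **for each** grid guess of the calibration:
>
> 1. Run COVER with cost $a$, gain $b$, $T_0=\emptyset$ and $\kappa=\kappa_1$, measuring by Lemma 1. Call the result $N_1$.
> 2. **For each** $N\in\{\emptyset,N_1\}$, run COVER with cost $b$, gain $a$ and $\kappa=\kappa_2$ in the following ways.
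>    - Take $T_0=N$ and measure by Lemma 1. For the result $S$, record $[S|N]$.
>    - For each term $u$ and each grid guess of $a[u|N]$ and $b[u|N]$, take $T_0=N\cup\{u\}$ and measure by Lemma 2. For the result $S$, record $[S\cup\{u\}|N]$.
>
> **Return** the recorded rule with the highest evaluated fitness.

**Fig. 1.** Fitness-only induction of an Olex rule

**Theorem 2.** *Suppose that $P\ge\rho$ and that some Olex rule has $F\ge1-\eta$, where $\eta=10^{-4}\varepsilon^2\rho\,n^{-3/4}$. With probability at least $2/3$, the algorithm returns an Olex rule with $F\ge1-\varepsilon$. Its running time and $1/\tau$ are polynomial in $n$, $1/\varepsilon$ and $1/\rho$. If the promised rule has no negative terms, then $\eta=10^{-4}\varepsilon^2\rho\,n^{-1/2}$ suffices.*

*Proof.* All grids have polynomial size, which gives the running time. Let $R^*=[Pos|Neg]$ be the promised rule. From $J(R^*)\ge1-2\eta$ we get
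$$a(R^*)\ge1-2\eta,\qquad b(R^*)\le4\eta,\qquad a[Neg|\emptyset]\le2\eta.$$
In particular $a(U)\ge1/2$, so $\theta\ge\theta_0$. Consider a repetition with a correct calibration.

*Negative terms.* Under the first hypothesis, $2\eta\le\kappa_1\le\theta_0/4$. So Lemma 3 applies in Step 1 with $S^*=Neg$. With probability at least $1/2$, the set $N=N_1$ has $a[N|\emptyset]\le13\delta$ and
$$b[Neg|N]\le8Mn\kappa_1^2/\delta^2=\kappa_2/2.$$
Since $[Pos|N]\subseteq R^*\cup[Neg|N]$ and $4\eta\le\kappa_2/2$, we obtain
$$a[N|\emptyset]\le13\delta,\qquad b[Pos|N]\le\kappa_2. \tag{5}$$
Under the second hypothesis, $Neg=\emptyset$ and (5) holds for $N=\emptyset$.

*Positive terms.* If $a[t|N]\le\theta_0/4$ for all $t\in Pos$, then Lemma 3 applies to the first branch of Step 2 with $S^*=Pos$. Otherwise some $u\in Pos$ has $a[u|N]>\theta_0/4$, and (5) gives $b[u|N]\le\kappa_2\le\theta_0/8$. Lemmas 2 and 3 then apply to the second branch, for this $u$ and correct guesses.

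In either case, with probability at least $1/2$, a recorded rule $R=[S'|N]$ satisfies
$$b(R)\le13\delta+\kappa_2\le14\delta,\qquad a[Pos|N\cup S']\le8Mn\kappa_2^2/\delta^2\le\delta.$$
Now $R^*\subseteq R\cup[N|\emptyset]\cup[Pos|N\cup S']$, so $a(R)\ge1-2\eta-14\delta\ge1-15\delta$. Hence $F(R)\ge1-29\delta$. The final selection loses at most $2\tau\le\delta$.

Each repetition succeeds with probability at least $1/4$, so five repetitions suffice. ∎

## 6 Solving MAX-F on Arbitrary Corpora

We now drop the assumption that a good rule exists. Following an idea of Diakonikolas, Kane and Ren [2], we guess the frequent terms of the optimal rule and handle its rare terms with a polynomial. Here the polynomial must be expressed through rules that can be measured, and it must stay bounded on long documents, which we cannot inspect.

**Lemma 4.** *Let $L\subseteq V$, $0<\delta<1/2$, $\ell\ge1$ and $d=\lceil\sqrt{200\ell/\delta}\,\rceil$. There is a family $\mathcal T$ of $n^{O(d)}$ subsets of $L$ with the following property. For every $S\subseteq L$ there are coefficients $c_T$, with $\sum_T|c_T|\le n^{O(d)}$, such that*
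$$\Big|\mathbf 1[x\cap S\ne\emptyset]-\sum_{T\in\mathcal T}c_T\mathbf 1[x\cap T\ne\emptyset]\Big|$$
*is at most $\delta$ when $|x\cap L|\le\ell$, and at most 3 for every $x$.*

*Proof.* Write $j=|x\cap S|$, $k=|x\cap L|$ and $r=100\ell$. With $C_d$ the Chebyshev polynomial of degree $d$, let
$$q(j)=C_d\Big(\frac{r+1-2j}{r-1}\Big)\Big/C_d\Big(\frac{r+1}{r-1}\Big).$$
The denominator is at least $1+2d^2/(r-1)\ge4/\delta$. Thus $q(0)=1$, and $|q(j)|\le\delta/4$ for $1\le j\le r$. For $j>r$, the bound $|C_d(t)|\le(2|t|)^d$, valid for $|t|\ge1$, gives $|q(j)|\le(6k/r)^d$.

To damp this growth, put
$$v=\Big(1-\frac1{10\ell}\Big)^k,\qquad w(v)=\Pr[\mathrm{Bin}(2d,v)\ge d].$$
A union bound gives $w\le(4v)^d$ and $1-w\le(4(1-v))^d$.

If $k\le\ell$, then $v\ge0.9$ and $1-w\le0.4^d\le\delta/2$, so $wq$ is within $\delta/2$ of $\mathbf 1[j=0]$. If $j>r$, then $s=k/r>1$ and $|wq|\le(24se^{-10s})^d\le1$. Hence $|wq|\le1$ for all documents.

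It remains to expand $wq$ in the functions $e_T(x)=\mathbf 1[x\cap T=\emptyset]$, which satisfy $e_Te_{T'}=e_{T\cup T'}$. Since $j=\sum_{t\in S}(1-e_{\{t\}})$, the function $q(j)$ is a combination of the $e_T$ with $T\subseteq L$ and $|T|\le d$. The absolute values of its coefficients sum to $n^{O(d)}$.

The polynomial $w$ has degree at most $2d$, and the absolute values of its coefficients sum to at most $9^d$. Each power $v^i$ equals $\mathbb E\,e_Z(x)$, where $Z$ contains each term of $L$ independently with probability $1-(1-1/(10\ell))^i$. By Hoeffding's inequality and a union bound over the $2^n$ documents, an average over $O(n/\gamma^2)$ fixed sets approximates this expectation within $\gamma$ for all $x$.

Choose $\gamma=n^{-O(d)}$ small enough that the resulting function $\phi=\sum_Tc_Te_T$ is everywhere within $\delta/4$ of $wq$. The sets $T$ come from a family that does not depend on $S$. The averages are exact at $x=\emptyset$, so $\sum_Tc_T=1$. Therefore $1-\phi=\sum_Tc_T\mathbf 1[x\cap T\ne\emptyset]$ has the required properties. ∎

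**Theorem 3.** *Fix $\varepsilon,\rho>0$. On every corpus with $P\ge\rho$, FITNESS-ONLY MAX-F can be solved deterministically with $2^{O(n^{1/3}\log n)}$ evaluations of tolerance $2^{-O(n^{1/3}\log n)}$. Computation between evaluations is not counted.*

*Proof.* We may assume that the optimum exceeds $\varepsilon$, as otherwise any output will do. Then $a(U)\ge\varepsilon/2$, so $\theta\ge\theta_0:=\varepsilon/(4M)$.

Put $\delta=\varepsilon/(100M)$ and $\lambda=n^{-1/3}$. We may assume $\lambda\le\theta_0/12$, since exhaustive search handles bounded $n$. The algorithm builds a list of rules for every grid guess of the calibration, and returns the listed rule of highest evaluated fitness. It suffices to analyze a correct guess.

*Rare terms.* For each $H\subseteq V$ with $|H|\le M/\lambda$, apply Lemma 1 to all rules $[t|H]$. Let $L(H)$ consist of the measured terms with $\hat a+\hat b\le2\lambda$. For small enough $\tau$, this set contains every $t$ with $(a+b)[t|H]\le\lambda$, and its members satisfy $(a+b)[t|H]\le3\lambda\le\theta_0/4$.

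For $T\subseteq L(H)$, the rule $[T|H]$ is a disjoint union of at most $n$ rules $[t|H\cup T']$ with $t\in T$. None of these is declared heavy, so $a[T|H]$ and $b[T|H]$ can be measured.

Put $\ell=3\lambda n/\delta$. By Markov's inequality, the documents that miss $H$ and contain more than $\ell$ terms of $L(H)$ have $(a+b)$-measure at most $\delta$. Apply Lemma 4 to $L(H)$, noting that $d=O(n^{1/3})$, and measure $[T|H]$ for all $T\in\mathcal T$.

Integrate the approximation over the documents that miss $H$. This gives estimates of $a[S|H]$ and $b[S|H]$ for *all* $S\subseteq L(H)$. With $\tau=n^{-O(d)}$, the measurements contribute error at most $\delta$. The total error of each estimate is therefore at most $M\delta+3\delta+\delta\le5M\delta$.

*Candidates.* Take $H_1\subseteq H_2$ with $|H_2|\le M/\lambda$. Call $(N,S)$ *admissible* for this pair if
$$H_1\subseteq N\subseteq L(H_1),\qquad H_2\subseteq S\subseteq L(H_2),\qquad N\subseteq S.$$
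For admissible $(N,S)$ and $\nu\in\{a,b\}$, additivity gives
$$\nu[S|N]=\nu[H_2|H_1]+\nu[S|H_2]-\nu[N|H_1]. \tag{6}$$

Try all guesses of $a[H_2|H_1]$ and $b[H_2|H_1]$ on a grid of mesh $\delta$. For correct guesses, (6) estimates $a[S|N]$ and $b[S|N]$ within $11M\delta$. After clipping these estimates to $[0,1]$ and $[0,\infty)$, we obtain $J[S|N]$ within $22M\delta$. For each pair and each guess, list an admissible rule of highest estimated $J$, if one exists.

*Correctness.* Let $[Pos|Neg]$ be optimal. Starting from $H=\emptyset$, add terms $t\in Neg$ with $(a+b)[t|H]>\lambda$ for as long as possible, and call the result $H_1$. Continue in the same way with terms of $Pos\cup Neg$ to obtain $H_2$.

Each addition covers new measure greater than $\lambda$, so $|H_2|\le M/\lambda$. By construction, $(Neg,Pos\cup Neg)$ is admissible for this pair. Some listed rule is therefore within $44M\delta$ of the optimum in $J$, and within $88M\delta$ in $F$. The final selection loses at most $2\tau$, so the total loss is below $\varepsilon$.

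The numbers of calibrations, of pairs $(H_1,H_2)$ and of sets in each $\mathcal T$ are all $2^{O(n^{1/3}\log n)}$. ∎

## 7 Comparison of the Fitness Interfaces

Table 1 compares the theorems on common classes of corpora. In both columns $P=1/2$, some rule without negative terms has $F\ge1-\eta$, and the goal is $F\ge0.8$. The lower bounds hold for exact evaluations of Olex rules.

**Table 1.** Worst-case number of evaluations ($c$ is a small absolute constant)

| Information available | $\eta=cn^{-1/2}$ | $\eta=0.1$ |
|---|---|---|
| F-measure of Olex rules | $n^{O(1)}$ | $2^{O(n^{1/3}\log n)}$ |
| Accuracy instead of F-measure | $2^{\Omega(n^{1/4})}$ | $2^{\Omega(n^{1/2})}$ |
| No negative terms | $2^{\Omega(n^{1/4})}$ | $2^{\Omega(n^{1/2})}$ |
| No fitness values below $1/2$ | $2^{\Omega(n^{1/4})}$ | $2^{\Omega(n^{1/2})}$ |

The last two rows come from the same corpora. On them, the fit classifiers that a restricted search can find all lie on a plateau at $F=2/3$. The information needed to leave the plateau is carried by classifiers that use negation and are much worse than accepting everything.

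## 8 Relation to Other Work

Counting fitness evaluations is the black-box complexity of Droste, Jansen and Wegener [4]. Elitist versions were studied by Doerr and Lengler [3].

For learning, the closest work is Feldman's. He identified evolution under accuracy with learning from correlational statistical queries [5], and proved the superpolynomial lower bound mentioned in the introduction [7]. He also showed that a nonlinear loss adds power [6, 7]. Those positive results use real-valued hypotheses and hold under Valiant's selection rule. Ours allow arbitrary use of the observed values, but every individual evaluated is an ordinary Boolean rule. Equation (3) is the well-known pseudolinearity of the F-measure [12]. We know of no earlier use of complementary rules to invert it, as in (4).

For oracle (A), Theorem 1 is essentially the correlational-query bound of Gollakota, Karmalkar and Klivans [9], with the dependence on $\eta$ made explicit. Its tools come from [11, 16]. The new cases are (B) and (C). There the full document turns the F-measure into a correlational query.

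The exponent $1/3$ and the separation of frequent from rare terms are due to Diakonikolas, Kane and Ren [2]. They learn disjunctions agnostically from general statistical queries and output a hypothesis that is not a disjunction. Theorem 3 reaches the same exponent from F-values of rules, for a larger class, and outputs a rule. Unlike theirs, it does not bound the running time. A polynomial bound on time should not be expected, since finding an accurate rule is already NP-hard for slightly noisy disjunctions [8].

For disjunctions, with full access to the examples, Peleg [13] tolerates noise of order about $n^{-1/2}$, and Awasthi, Blum and Sheffet [1] reach about $n^{-1/3}$ with more general hypotheses. The random seeding in Lemma 3 replaces Peleg's removal of long examples, which a fitness-only learner cannot carry out. For the whole Olex class we know of no earlier polynomial-time guarantee beyond the generic rate of about $1/n$ of Kearns and Li [10], even with full access to the data.

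## 9 Conclusions

For categories that are not too rare, F-values of Olex rules suffice to learn such rules under every document distribution. Polynomial time is enough when the best rule falls short of $F=1$ by at most a small multiple of $n^{-3/4}$, and subexponentially many evaluations are enough for a fixed additive error in general. Both guarantees depend on the F-measure, on negation, and on the use of unfit individuals.

These results concern the representation and fitness of Olex-GA, with all terms available in both roles. Our algorithms are not Olex-GA itself. Its roulette-wheel selection does use low fitness values, so Theorem 1 does not cover it either. It remains open whether a conventional GA can exploit identity (4), and what the true exponents in Theorems 2 and 3 are.
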